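# Tuning-free Maximum Likelihood Estimation and Inference under Local Differential Privacy beyond the Cube-Root Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Hu and Kong (2024) estimate a cumulative distribution function (CDF) under local differential privacy by unregularized maximum likelihood. Their cube-root limit law rests on a closed formula that is special to threshold questions. We give a limit theory that needs no formula. It covers data with a continuous positive density on $[0,1]$, and non-interactive mechanisms whose information operator acts near an interior point like fractional integration of order $a>1$, in a sense fixed by four conditions.

At that point the estimator converges at rate $n^{-1/(a+1)}$. After scaling, its limit law depends only on $a$ and comes from a random obstacle problem for the fractional Laplacian. Chernoff's distribution is the case $a=2$. The likelihood ratio statistic also has a limit depending only on $a$, so confidence intervals need no tuning and no nuisance estimate.

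We verify the conditions for the Laplace mechanism, where the rate is $n^{-1/5}$. We also verify them for a class of additive noises of every smoothness index above one, when the density is smooth near the point, and for one-bit mechanisms attaining every rate exponent in $[1/3,1/2)$, when the density is Lipschitz.

## 1. Introduction

Under local differential privacy (LDP), each user randomizes a value before releasing it, and the analyst must recover the population from the reports. The most direct method is to maximize the likelihood over all distributions. Expectation-maximization (EM) has been used for this purpose since Agrawal and Aggarwal (2001). In practice it is combined with buckets, smoothing or early stopping (Li et al., 2020), each of which has to be tuned.

Liu, Hu and Kong (2024) showed that one mechanism needs none of these devices. If users give randomized answers to threshold questions, the nonparametric maximum likelihood estimator (NPMLE) is an isotonic regression and has a Chernoff limit at rate $n^{-1/3}$. This leaves a basic question. Does tuning-free estimation depend on the threshold question, or is it a property of maximum likelihood?

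We show that it holds for a broad class of mechanisms, indexed by an order $a>1$ (Definition 4.1). For a continuous positive density and a fixed interior point, there are three main consequences.

- The NPMLE attains the rate $n^{-1/(a+1)}$, which cannot be improved for that mechanism without further smoothness. Its scaled limit law is shared by all mechanisms of order $a$.
- The likelihood ratio statistic is asymptotically pivotal.
- The cube root is not a limit of the method. For Lipschitz densities, a one-bit mechanism that does not depend on $n$ gives an exponent as close to $1/2$ as desired.

### 1.1. Related work

Groeneboom and Wellner (1992) developed the local theory of the current status NPMLE and raised the corresponding question for deconvolution. Pointwise laws are known in models with special structure. Examples are exponential deconvolution (Jongbloed, 1998), interval censoring with separated inspection times (Groeneboom, 1996) and convex densities (Groeneboom et al., 2001). Balabdaoui and Wellner (2007) treat $k$-monotone densities subject to a spline conjecture.

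For other mixtures, the available theory mainly concerns global errors and smooth functionals (van de Geer, 2000; for Laplace noise, Scricciolo, 2018). We know of no earlier pointwise limit law for the NPMLE under Laplace noise or at a non-integer order. Theorem 4.4 extends the pivotal likelihood ratio limit of Banerjee and Wellner (2001) from isotonic problems to every order.

Hierarchical LDP estimators reach the parametric rate up to logarithms (Cormode et al., 2019). Liu, Chang and Hu (2026) show that $(\log n)^2/n$ is the minimax integrated squared CDF error over smooth density classes. We do not improve those rates. Our subject is the distribution of the likelihood estimator for a given mechanism.

The proofs borrow Lindsay's (1983) optimality conditions and the basic inequality for convex models (van de Geer, 2000). They also use the blow-up method of Gidas and Spruck (1981), which derives a priori bounds from a Liouville theorem. For deterministic fractional obstacle problems, see Silvestre (2007).

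### 1.2. Outline

Section 2 gives background, and Section 3 describes the mechanisms and the estimator. Section 4 states the results, which are proved in the Appendix.

The proof studies the gradient of the log-likelihood. Privacy bounds all likelihood ratios, and this lets us linearize the gradient. The optimality conditions then form an obstacle problem. One energy inequality gives both tightness at the local scale and uniqueness of the limit.

### 1.3. Notations

We write $P$ for the law of one report, $P_n$ for the empirical law of the reports, and $\|\cdot\|$ for the norm of $L^2(P)$. Also $\langle\psi,v\rangle=\int\psi v\,dx$. Constants $c,C$ do not depend on $n$. Given $a>1$, put
$$h=n^{-1/(a+1)},\qquad \theta=\frac{a-1}{4a^2},\qquad L=(-d^2/dy^2)^{a/2}.$$
Thus $L$ is the Fourier multiplier $|\omega|^a$. A *cutoff* is a function $\chi\in C_c^\infty(\mathbb R)$ with values in $[0,1]$ that equals 1 near 0.

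The operator $I_t$ is piecewise polynomial interpolation. Round $t$ down to a power of two, split $[0,1]$ into cells of that length, and interpolate on each cell at $N=\lfloor a\rfloor+2$ equally spaced nodes, endpoints included.

## 2. Preliminaries

### 2.1. Local differential privacy

A mechanism is a family of densities $q(z\mid x)$, $x\in[0,1]$, on a standard Borel space. The report $z$ includes any public question put to the user. The mechanism is $\epsilon$-LDP if $q(z\mid x)\le e^\epsilon q(z\mid x')$ for all $z,x,x'$. Throughout, the mechanism is fixed and users apply it independently.

### 2.2. The current status problem as an obstacle problem

The current status NPMLE is the slope of a greatest convex minorant. The gap between the cumulative sum diagram and its minorant is nonnegative, and the estimator places mass only where the gap vanishes. Up to noise and drift, that mass is minus the second derivative of the gap. We will see that this structure survives asymptotically for other mechanisms, with $-d^2/dy^2$ replaced by $L$.

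## 3. Methodology

### 3.1. Problem formulation

The private values $X_1,\dots,X_n$ are independent with law $\mu$ and CDF $F$. **We always assume that $\mu$ has a continuous, strictly positive density $f$ on $[0,1]$.** The target is $F(x_0)$ for a fixed $x_0\in(0,1)$.

### 3.2. The LDP data collection

Let $r=\tanh(\epsilon/2)$. We apply the theory to four kinds of mechanism.

**Threshold questions** (Liu, Hu and Kong, 2024). Draw $T$ from a positive $C^1$ density $\gamma$ on $[0,1]$. Report $T$ and a bit $\Delta$ with conditional mean $(1-r)/2+r\mathbf 1_{X\le T}$.

**Laplace noise.** Report $X$ plus noise of density $p(z)=(\epsilon/2)e^{-\epsilon|z|}$.

**Additive noise of index $\beta>1$.** Report $X$ plus noise with a positive continuous density $p$ that is smooth away from 0. We require that $\hat p$ has no zeros and that, for all $j\ge0$,
$$|p^{(j)}(z)|\le C_jp(z)\ \ (|z|\ge1),\qquad |\hat p^{(j)}(\omega)|\le C_j(1+|\omega|)^{-\beta-j},\qquad \lim_{|\omega|\to\infty}|\omega|^\beta|\hat p(\omega)|=c_p>0 .$$
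An example is symmetric gamma noise, with $\hat p(\omega)=(1+s^2\omega^2)^{-\beta/2}$. Since $\log p$ is uniformly continuous, any given $\epsilon$ is reached by enlarging the noise scale.

**Cosine questions of order $a\in(1,2]$.** Draw a positive integer $W$ with $\mathbb P(W=j)=j^{-(a+1)/2}/\zeta_a$, where $\zeta_a$ normalizes. Report $W$ and a sign $\Delta$ with conditional mean
$$rW^{-(a-1)/4}\cos(\pi WX).$$
This mean lies in $[-r,r]$, so the mechanism is $\epsilon$-LDP.

### 3.3. The estimator

From reports $Z_1,\dots,Z_n$, form
$$\mathcal L_n(\mu')=\frac1n\sum_{i=1}^n\log\int q(Z_i\mid x)\,\mu'(dx).$$
Let $\widehat F$ be the CDF of any measurably chosen maximizer over all probability measures on $[0,1]$. The likelihood ratio statistic for $F(x_0)=u$ is
$$\Lambda_n(u)=2n\Big\{\sup_{\mu'}\mathcal L_n(\mu')-\sup_{\mu'[0,x_0]=u}\mathcal L_n(\mu')\Big\}.$$
Both optimizations are concave programs with no tuning parameter. Because $\Lambda_n$ is convex, $\{u:\Lambda_n(u)\le c\}$ is an interval.

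## 4. Asymptotic properties

For a report $Z$ and a finite signed measure $\nu$, define
$$g(x)=\frac{q(Z\mid x)}{\int q(Z\mid y)\,\mu(dy)},\qquad w_\nu=\int g\,d\nu,\qquad A(x,y)=\mathbb E\,g(x)g(y).$$
Privacy gives $e^{-\epsilon}\le g\le e^\epsilon$. The kernel $A$ defines the information operator. A function $\psi$ is identified with the measure $\psi\,dx$.

**Definition 4.1.** The mechanism has *order $a>1$ at $x_0$* under $F$ if the following holds. Each likelihood $q(z\mid\cdot)$ is continuous, or each takes finitely many values. There are $\alpha\in(0,1]$, an open interval $J\ni x_0$ with closure in $(0,1)$, and a positive continuous function $\lambda$ on $J$, such that:

**(C1)** For all $x\in[0,1]$, $t\le1$ and intervals $I\subset[0,1]$,
$$\|g(x)-I_tg(x)\|\le Ct^{(a-1)/2},\qquad \mathbb E\operatorname{osc}_Ig\le C|I|^\alpha .$$

**(C2)** For $x\in J$, $y\in[0,1]$ and $t\le1$,
$$|A(x,y)-I_tA(\cdot,y)(x)|\le Ct^{a-1}(1+|x-y|/t)^{-2}+Ct^a .$$

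**(C3)** Let $\varphi$ be smooth with $\varphi'$ compactly supported. For $x\in J$ and $\rho\le\rho_\varphi$, there are a function $\psi=\psi_{\varphi,x,\rho}$ on $[0,1]$ and $e\in L^2(P)$ with
$$\mathbb E[w_\psi+e\mid X=x']=\varphi\big((x'-x)/\rho\big)\quad\text{for all }x'\in[0,1].\tag{1}$$
Here $\|e\|\le C_\varphi$, with $e=0$ if $a\le2$, and $|\rho^a\psi(x+\rho y)|\le C_\varphi(1+|y|)^{-a}$. If $\varphi$ has compact support, the last exponent improves to $-1-a$, and for each $y$,
$$\rho^a\psi(x+\rho y)-\lambda(x)L\varphi(y)\to0\quad\text{as }\rho\to0,\text{ uniformly in }x\in J.$$

**(C4)** For any probability measure $\mu'$ and $x\in[0,1]$, put $w=w_{\mu'-\mu}$, $b=g(x)-g(x_0)$ and $s=|x-x_0|+\|w\|^{2/a}$. Then $\|bw\|_\infty\le Cs^\alpha$ and $\|bw\|\le Cs^{a/2+\alpha}$.

None of these conditions involves the estimator. The main one is (C3), which says that the inverse information is locally $\lambda L$. Condition (C4) is automatic when $g$ is uniformly $\alpha$-Hölder in $x$.

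To describe the limit, let $\mathbb G$ be the centered Gaussian process on $C_c^\infty(\mathbb R)$ with covariance $\int\varphi_1L\varphi_2$. Define obstacles and half-lines by
$$O_k=k\mathbf 1_{y\le0},\quad \mathbb I_k=(-\infty,0]\quad(k\ge0),\qquad O_k=|k|\mathbf 1_{y\ge0},\quad \mathbb I_k=(-\infty,0)\quad(k<0).$$

**Theorem 4.2 (The limit problem).** *For each $a>1$ and rational $k$, there is an almost surely unique pair $(V_k,M_k)$, consisting of a continuous function and a nonnegative measure on $\mathbb R$, with these properties:*

1. *$V_k\ge O_k$, with equality $M_k$-almost everywhere.*
2. *$V_k(y)=O(|y|^\theta)$ and $M_k[-K,K]=O(K)$ at infinity.*
3. *For each $\varphi\in C_c^\infty$, almost surely,*
$$\int\varphi\,(dM_k-dy)=\int V_kL\varphi\,dy+\mathbb G(\varphi).\tag{2}$$

*The limit*
$$\mathcal Z_a(k)=\lim_{K\to\infty}\int_{\mathbb I_k}\chi(y/K)\,(M_k(dy)-dy)$$
*exists in probability, does not depend on the cutoff $\chi$, and is nondecreasing in $k$. The law of $\mathcal Z_a(0)$ is nondegenerate.*

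We extend $\mathcal Z_a$ to real $k$ by monotonicity.

**Theorem 4.3 (Limit distribution).** *If the mechanism has order $a$ at $x_0$, then*
$$\Big(\frac{n}{\lambda(x_0)f(x_0)^{a-1}}\Big)^{1/(a+1)}\big(\widehat F(x_0)-F(x_0)\big)\Rightarrow\mathcal Z_a(0).$$
*At finitely many distinct points of order $a$, the convergence is joint and the limits are independent.*

The scale involves the unknown density. The likelihood ratio removes it.

**Theorem 4.4 (Pivotal inference).** *If the mechanism has order $a$ at $x_0$, then*
$$\Lambda_n(F(x_0))\Rightarrow\mathcal D_a:=-2\inf_{k\in\mathbb R}\int_0^k\mathcal Z_a(k')\,dk',$$
*and $\mathcal D_a$ is almost surely finite. For each continuity point $c>0$ of its law, the interval $\{u:\Lambda_n(u)\le c\}$ has limiting coverage $\mathbb P(\mathcal D_a\le c)$ and length $O_p(n^{-1/(a+1)})$.*

**Theorem 4.5 (Orders of the mechanisms).** *Let $F^\star=(1-r)/2+rF$ and $m=p*f$. The mechanisms of Section 3.2 have the following orders at $x_0$.*

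| Mechanism | Extra condition on $f$ | Order | $\lambda$ | Rate |
|---|---|---|---|---|
| Cosine | Lipschitz | $a\in(1,2]$ | $2\zeta_a/(r^2\pi^a)$ | $n^{-1/(a+1)}$ |
| Threshold | none | $2$ | $F^\star(1-F^\star)/(r^2\gamma)$ | $n^{-1/3}$ |
| Laplace | none | $4$ | $m/\epsilon^4$ | $n^{-1/5}$ |
| Additive, index $\beta$ | $C^\infty$ near $x_0$ | $2\beta$ | $m/c_p^2$ | $n^{-1/(2\beta+1)}$ |

The threshold row recovers Theorem 4.2 of Liu, Hu and Kong (2024), so $\mathcal Z_2(0)$ is $4^{1/3}$ times a Chernoff variable. The Laplace row gives
$$\Big(\frac{n\epsilon^4}{m(x_0)f(x_0)^3}\Big)^{1/5}\big(\widehat F(x_0)-F(x_0)\big)\Rightarrow\mathcal Z_4(0).$$

**Proposition 4.6 (Optimality for the given mechanism).** *Suppose the mechanism has order $a$ at $x_0$, and let $\delta>0$. There is $c>0$ such that, for large $n$, every estimator of $F(x_0)$ from these reports errs by at least $cn^{-1/(a+1)}$ with probability at least $1/4$, under some density within uniform distance $\delta$ of $f$.*

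## 5. Conclusions and future works

For mechanisms of finite order, the single number $a$ determines the rate of the NPMLE, its scaled limit law and the calibration of its confidence intervals.

The results concern exact maximizers, a fixed $F$ and interior points. We report no simulations, and the quantiles of $\mathcal D_a$ for $a\ne2$ remain to be tabulated. The square wave mechanism of Li et al. (2020) is not covered, because its paired jumps link distant points, which (C2) excludes. The boundary order $a=1$ and simultaneous bands are also left for future work.

## Appendix

We use symmetrization, contraction and Bernstein's inequality as in Boucheron et al. (2013). We also use Talagrand's inequality in the following form. For a class bounded by $B$ with $L^2$ norms at most $\delta$, the variable $\mathcal S=\sup|P_n-P|$ satisfies $\mathcal S\le2\mathbb E\mathcal S+C(\delta\sqrt{u/n}+Bu/n)$ with probability at least $1-e^{-u}$.

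### A. An energy inequality

Fix a real even function $\eta$ with $\hat\eta\in C_c^\infty(\mathbb R\setminus\{0\})$ and $\int_0^\infty t^{-a}\hat\eta(t)^2\,dt/t=1$. Let $Q_t$ be convolution with $t^{-1}\eta(\cdot/t)$, and put
$$\mathcal E(D)=\int_0^\infty t^{-a}\int(Q_tD)^2\,dy\,\frac{dt}t.$$
This is the squared homogeneous Sobolev seminorm of order $a/2$.

**Lemma A.1.** *Let $D$ be continuous with $|D(y)|\le C(1+|y|)^\theta$. Let $\sigma$ be a signed Radon measure with $|\sigma|[-K,K]\le CK$ for $K\ge1$. Suppose $\int\varphi\,d\sigma=\int DL\varphi$ for all $\varphi\in C_c^\infty$. Then, for any cutoff $\chi$,*
$$\liminf_{K\to\infty}\int\chi(y/K)^2D\,d\sigma\ge\tfrac12\mathcal E(D).$$
*In particular, if the measure $D\sigma$ is nonpositive, then $D$ is constant and $\sigma=0$.*

*Proof.* Two integrations by parts in the Fourier integral bound $\sup(1+|y|)^2|L\varphi|$ by a Schwartz seminorm of $\varphi$. The hypothesis therefore extends to Schwartz functions.

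Write $\chi_K=\chi(\cdot/K)$. We have $\int_{t_1}^\infty t^{-a}\hat\eta(t\omega)^2dt/t=|\omega|^a\hat\Phi(t_1\omega)$ for a Schwartz function $\Phi$ of integral one. Test against $\chi_K^2D$ mollified by $\Phi$ at scale $t_1$. This gives
$$\int\chi_K^2D\,d\sigma=\lim_{t_1\downarrow0}\int_{t_1}^\infty t^{-a}\Gamma(t)\frac{dt}t,\qquad \Gamma(t)=\int Q_tD\cdot Q_t(\chi_K^2D)\,dy .$$
Now $Q_t(\chi_K^2D)=\chi_K^2Q_tD+2\chi_Kd_1+d_2$, where
$$d_j(y)=\int t^{-1}\eta\big((y-z)/t\big)\{\chi_K(z)-\chi_K(y)\}^jD(z)\,dz .$$
For $t\le K$, the rapid decay of $\eta$ gives $|d_j(y)|\le C(t/K)^jK^\theta(1+|y|/K)^{-2}$. For all $t$, $|Q_tD(y)|\le C(1+t+|y|)^\theta$. We treat three ranges.

- Let $t\le K^{-2\theta}$. The function $t^{-a}Q_tD$ is $\sigma$ convolved with an $L^1$-normalized dilate of the Schwartz function $L^{-1}\eta$. Hence $\int|Q_tD|(1+|y|/K)^{-2}dy\le Ct^aK$, and $\Gamma(t)\ge-Ct^{a+1}K^\theta$.
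- Let $K^{-2\theta}\le t\le K$. Since $2|\chi_Kd_1Q_tD|\le\frac12\chi_K^2(Q_tD)^2+2d_1^2$,
$$\Gamma(t)\ge\tfrac12\int\chi_K^2(Q_tD)^2-C(t/K)^2K^{1+2\theta}.$$
- Let $t\ge K$. Then $|\Gamma(t)|\le Ct^\theta K^{1+\theta}$.

The integrated errors are at most
$$C\{K^{-\theta}+(K^{1+2\theta-a}+K^{2\theta(a-1)-1})\log K\},$$
which tends to zero. Fatou's lemma gives the inequality.

If $D\sigma\le0$, then $\mathcal E(D)=0$, so $\hat D$ is supported at 0. Thus $D$ is a polynomial of sublinear growth, hence constant, and $\sigma=0$. ∎

### B. Linearization

We allow a tilt, which will produce the likelihood ratio. Let $\tau$ be $\kappa\mathbf 1_{x\le x_0}$ if $\kappa\ge0$ and $|\kappa|\mathbf 1_{x\ge x_0}$ if $\kappa<0$, where $\kappa=O(h^a)$ is deterministic. Let $\hat\mu$ maximize $\mathcal L_n(\mu')+\int\tau\,d\mu'$. A maximizer exists by weak compactness and upper semicontinuity, or by finite dimensionality when the likelihoods take finitely many values.

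Put $\nu=\hat\mu-\mu$, $\hat w=w_\nu$, $S(w)=w/(1+w)$, and
$$\xi(x)=(P_n-P)g(x),\qquad v(x)=1+\int\tau\,d\hat\mu-P_n\frac{g(x)}{1+\hat w}.$$
Differentiating the objective towards a point mass gives $v\ge\tau$. Since $\int(v-\tau)\,d\hat\mu=0$,
$$v\ge\tau\ge0,\qquad v=\tau\quad\hat\mu\text{-almost everywhere}.\tag{3}$$
Using $Pg(x)=1$ and $S(w)=w-wS(w)$, we obtain $v=A\nu-\xi+R$, where
$$R(x)=\int\tau\,d\hat\mu+(P_n-P)[g(x)S(\hat w)]-P[g(x)\hat wS(\hat w)].$$

The *fine grid* is the dyadic grid of mesh about $n^{-1/\alpha}$. Let $\Omega_n$ be the maximum of $P_n\operatorname{osc}g$ over its cells. By (C1) and Bernstein's inequality, every $L^p$ norm of $\Omega_n$ is $O(\log n/n)$.

**Lemma B.1.** *Let $b$ be a function of the report with $|b|\le2e^\epsilon$. Let $\mathcal W$ be a class of functions $w_{\mu'-\mu}$ with $\|bw\|\le\delta$ and $\|bw\|_\infty\le B$. For $1/n\le t\le1/\log n$ and $p\ge1$, with probability at least $1-n^{-p}$,*
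$$\sup_{\mathcal W}|(P_n-P)[bS(w)]|\le C_p\Big\{\frac\delta{\sqrt{nt}}+\frac B{nt}+t^{(a-1)/2}\sqrt{\frac{\log n}n}+\frac{\log n}{n\sqrt t}\Big\}.$$

*Proof.* The function $S$ is Lipschitz where $1+w\ge e^{-\epsilon}$. By symmetrization and contraction, the expected supremum is at most $C\mathcal R$, where $\mathcal R=\mathbb E\sup|n^{-1}\sum_i\varepsilon_i(bw)(Z_i)|$ and the $\varepsilon_i$ are independent signs. The same tools give $\mathbb E\sup P_n(bw)^2\le\delta^2+CB\mathcal R$.

Move $\mu'-\mu$ to the fine grid. This changes the Rademacher average by at most $C\Omega_n$ and the empirical norm by at most $C\Omega_n^{1/2}$.

Condition on the data. Let $\Pi$ project in $L^2(P_n)$ onto the span of the functions $bg(x)$, with $x$ a node of $I_t$. This space has dimension $O(1/t)$. So the projected part contributes at most $C(nt)^{-1/2}$ times the largest empirical norm.

The remaining part lies in twice the symmetric convex hull of the functions $(1-\Pi)[b(g-I_tg)(x)]$, with $x$ in the fine grid. There are polynomially many of them. By (C1) and Bernstein's inequality, their largest squared empirical norm has mean at most $C(t^{a-1}+\log n/n)$. The sub-Gaussian maximal inequality now gives
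$$\mathcal R\le C\frac{\delta+\sqrt{B\mathcal R}+\sqrt{\log n/n}}{\sqrt{nt}}+Ct^{(a-1)/2}\sqrt{\frac{\log n}n}+C\frac{\log n}n .$$
Solve for $\mathcal R$ and apply Talagrand's inequality. ∎

**Lemma B.2.** *For some $c>0$, with probability tending to one,*
$$\|\hat w\|^2+\int_0^1v+\sup|R|\le Ch^a\log n,\qquad \sup v\le h^{a/3},\qquad \sup_{|x-x_0|\le h^{1-c}}|R(x)-R(x_0)|\le h^{a+c}.\tag{4}$$

*Proof.* We have $\int v\,d\mu=\int\tau\,d\hat\mu+P_nS(\hat w)$ and $PS(\hat w)\le-e^{-\epsilon}\|\hat w\|^2$. Apply Lemma B.1 with $b=1$, $t=h$ and all dyadic $\delta$ between $h^{a/2}$ and a constant. This gives
$$\int v\,d\mu+e^{-\epsilon}\|\hat w\|^2\le C(\|\hat w\|h^{a/2}+h^a\log n).$$
Since $v\ge0$ and $f$ is bounded below, this bounds $\|\hat w\|^2$ and $\int v$.

Taking $b=g(x)$ bounds $R$ on the fine grid. Within a fine cell, $R$ varies by at most $C(\Omega_n+1/n)$. The bound on $\sup v$ follows from $|A\nu|\le C\|\hat w\|$ and $\sup|\xi|=O_p(\sqrt{\log n/n})$.

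For the last claim, take $b=g(x)-g(x_0)$ with $x$ in the fine grid and $|x-x_0|\le2h^{1-c}$. Use the class $\|w\|^{2/a}\le h^{1-c}$, which contains $\hat w$. For small $c$, (C4) allows $\delta=h^{(a+\alpha)/2}$ and $B=h^{\alpha/2}$. With $t=h^{1+\alpha/4}$, each term in Lemma B.1 is smaller than $h^a$ by a power of $h$. So is $|P[b\hat wS(\hat w)]|\le C\delta\|\hat w\|$. A union bound and the bound within cells finish the proof, after decreasing $c$. ∎

Put
$$\tilde v=v-R+R(x_0)=A\nu-\xi+R(x_0).$$
For $(\psi,e)$ as in (C3), integrating (1) against $\nu$ gives $\langle\psi,A\nu\rangle+P[e\hat w]$ on the left. Integrating it against $\mu$ shows that $\int\psi=O(1)$. On the event (4), $R(x_0)\int\psi=o(h)$. Also $P[e\hat w]=o(h)$, because either $a>2$ or $e=0$. Hence, for each $\varphi$, uniformly in $x$ and $\rho$,
$$\int\varphi\big((x'-x)/\rho\big)\,\nu(dx')=\langle\psi,\tilde v\rangle+\langle\psi,\xi\rangle+o(h).\tag{5}$$

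**Lemma B.3.** *Fix $p,K\ge1$, $c>0$ and $\varphi$. For $x\in J$, $\rho\ge ch$ and $\delta\le1$, with $\rho\le\rho_\varphi$ in (6) and $\rho\le1$ in (7),*
$$\big\|\langle\psi_{\varphi,x,\rho},\xi\rangle\big\|_{L^p}\le Ch(h/\rho)^{(a-1)/2},\tag{6}$$
$$\Big\|\rho^{-a}\sup_{|x'-x|\le K\rho}|\xi-I_{\delta\rho}\xi|(x')\Big\|_{L^p}\le C\frac h\rho\big(\delta^{(a-1)/4}+h^{1/2}\big).\tag{7}$$

*Proof.* By (C3), $\|w_\psi\|_\infty\le C\rho^{1-a}$. Integrating (1) against $\psi$ gives $\|w_\psi\|^2+P[w_\psi e]\le C\rho^{1-a}$, so $\|w_\psi\|^2\le C\rho^{1-a}$. Bernstein's inequality yields (6).

For (7), telescope over $t_j=2^{-j}\delta\rho$ down to the fine grid. The increment $I_{t_{j+1}}(\xi-I_{t_j}\xi)$ is controlled on the window by $O(\rho/t_j)$ values of $\xi-I_{t_j}\xi$. By (C1), its supremum has $L^p$ norm at most
$$Ct_j^{(a-1)/2}\sqrt{\log(2\rho/t_j)/n}+C\log n/n .$$
The final remainder is at most $C\Omega_n$. Sum over $j$ and use $n^{-1}=h^{a+1}$. ∎

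### C. Compactness and tightness

Fix a compact interval $J_1\subset J$ with $x_0$ in its interior, and a cutoff $\chi_0$ equal to 1 on $[-2,2]$. Choose $\rho_0\le\rho_{\chi_0}$ so that the $2\rho_0$-neighborhood of $J_1$ lies in $J$. The next lemma is deterministic.

**Lemma C.1.** *Take a sequence of samples satisfying (4), points $x_n\to x_*\in J_1$, and scales $ch\le\rho_n\to0$. Put*
$$V^n(y)=\rho_n^{-a}\tilde v(x_n+\rho_ny),\qquad M^n(dy)=\rho_n^{-1}\hat\mu(x_n+\rho_n\,dy).$$
*Suppose that, for a constant $B$:*

1. *$|V^n(y)|\le B\{(1+|y|)^\theta+h^{a/4}|y|^a\}$.*
2. *For each dyadic $\rho\in[\rho_n,\rho_0]$, some $x$ within $\rho$ of $x_n$ has $|\langle\psi_{\chi_0,x,\rho},\xi\rangle|\le B\rho$.*
3. *For each $K$, $\limsup_n\rho_n^{-a}\sup_{|x-x_n|\le K\rho_n}|\xi-I_{\delta\rho_n}\xi|\to0$ as $\delta\to0$ through dyadic values.*

*Then, along a subsequence, $V^n\to V$ locally uniformly and $M^n\to M$ vaguely. The function $V$ is continuous, $V(y)=O(|y|^\theta)$, and $M[-K,K]=O(K)$. For $\varphi\in C_c^\infty$,*
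$$\rho_n^{-1}\langle\psi_{\varphi,x_n,\rho_n},\tilde v\rangle\to\lambda(x_*)\int VL\varphi .\tag{8}$$

*Proof.* For the pairs $(x,\rho)$ in hypothesis 2, hypothesis 1 and (C3) give
$$|\langle\psi_{\chi_0,x,\rho},\tilde v\rangle|\le C\rho\{(\rho_n/\rho)^{a-\theta}+h^{a/4}\log n\}.$$
By (5), $\hat\mu[x_n-\rho,x_n+\rho]\le C\rho$. This extends to all $\rho\ge\rho_n$, and gives vague compactness and the growth bound on $M$.

Integrate (C2) against $|\nu|$ and use this mass bound. We get
$$|A\nu-I_{\delta\rho_n}A\nu|\le C_K\delta^{a-1}\rho_n^a\quad\text{on }|x-x_n|\le K\rho_n.$$
With hypothesis 3, $V^n$ is therefore uniformly close on $[-K,K]$ to its interpolant, when $\delta$ is small and $n$ is large. For fixed $\delta$, these interpolants are uniformly bounded and uniformly Lipschitz. The Arzelà–Ascoli theorem gives a continuous subsequential limit.

Finally, (8) follows by dominated convergence. The second term in hypothesis 1 contributes only $O(h^{a/4}\log n)$ to the tails. ∎

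For $H\ge h$, define
$$\ell_H(x)=H^{1-\theta/a}(H+|x-x_0|)^{\theta/a}+h^{1/4}\operatorname{dist}(x,J_1).$$
We have $\ell_h^a\ge h^a$ everywhere, and $\ell_h^a\ge h^{a-c\theta}$ when $|x-x_0|\ge h^{1-c}$. So (4) implies
$$|\tilde v-v|\le o(1)\,\ell_h^a\quad\text{on }[0,1].\tag{9}$$
Let $H_n$ be the least $H\in\{h,2h,4h,\dots\}$ such that $v\le\ell_H^a$ on $[0,1]$.

**Lemma C.2.** *$H_n=O_p(h)$.*

*Proof.* Otherwise there are $K_n\to\infty$ such that $\mathbb P(H_n\ge K_nh)$ stays bounded below along a subsequence.

Consider all pairs $(x,\rho)$ with $\rho$ dyadic and
$$K_nh\le\rho\le\rho_0,\qquad x\in\rho\mathbb Z\cap J,\qquad |x-x_0|\le3h(\rho/h)^{a/\theta}.$$
There are $O((\rho/h)^{a/\theta})$ pairs at scale $\rho$. Take $p>a/\theta$ in Lemma B.3. For fixed $\varphi,K,\delta$, both $\rho^{-1}\langle\psi_{\varphi,x,\rho},\xi\rangle$ (for $\rho\le\rho_\varphi$) and the variable in (7) tend to zero in probability, uniformly over these pairs.

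By a diagonal argument, we can choose a deterministic sequence of samples with the following properties. It satisfies (4) and $H_n\ge K_nh$. Along it, the noise terms above vanish for $\chi_0$, for a countable family of $\varphi\in C_c^\infty$ dense in the Schwartz space, for all integers $K$, and for all dyadic $\delta$.

Write $H=H_n$. Since $H$ is minimal and $\ell_{H/2}\ge\ell_H/2$, some $x_n'$ has $v(x_n')>2^{-a}\ell_H(x_n')^a$. Choose a dyadic $\rho_n$ with $\rho_n/2<\ell_H(x_n')\le\rho_n$, and choose $x_n\in\rho_n\mathbb Z$ within $\rho_n$ of $x_n'$.

The bound $\sup v\le h^{a/3}$ gives $\rho_n\to0$ and $\operatorname{dist}(x_n',J_1)\le2h^{1/12}$. We may therefore assume that $x_n\to x_*\in J_1$. Also $\rho_n\ge H\ge K_nh$ and $|x_n'-x_0|\le h(\rho_n/h)^{a/\theta}$. Thus $(x_n,\rho_n)$ and its roundings to coarser scales are among the pairs above. This gives hypotheses 2 and 3 of Lemma C.1. Hypothesis 1 follows from (9) and
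$$\ell_H(x_n+\rho_ny)\le C\rho_n\{(1+|y|)^{\theta/a}+h^{1/4}|y|\}.$$

Let $(V,M)$ be a limit. By (3), (9) and $\tau=o(\rho_n^a)$, we have $V\ge0$ and $VM=0$. By the choice of $x_n'$, $\max_{|y|\le1}V\ge4^{-a}$. By (5) and (8),
$$M-f(x_*)\,dy=\lambda(x_*)LV.$$
Hence $V\cdot LV\le0$. Lemma A.1 gives $M=f(x_*)\,dy$, and then $VM=0$ forces $V=0$. This is a contradiction. ∎

### Proof of Theorems 4.2 and 4.3

**Uniqueness.** Fix a countable family $\mathcal T\subset C_c^\infty$ that is dense in the Schwartz space, closed under dyadic dilations, and contains a nonnegative bump on each half-line.

The variable $\mathbb G(\varphi(\cdot/K))$ has variance $O(K^{1-a})$. So (2) gives $\int\varphi(y/K)\,dM_k=K\int\varphi+o(1)$ almost surely along $K=2^j$. In particular, $M_k$ has infinite mass on both half-lines.

Suppose $(V,M)$ and $(V',M')$ satisfy properties 1 and 2, and satisfy (2) on $\mathcal T$ for the same realization of $\mathbb G$. Then $L(V-V')=M-M'$ and
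$$(V-V')(M-M')=-(V-O_k)M'-(V'-O_k)M\le0 .$$
By Lemma A.1, $M=M'$ and $V-V'$ is constant. The constant is zero because $M\ne0$. A solution is therefore a measurable function of $\mathbb G$, and its law depends only on $a$ and $k$.

**Existence and local convergence.** Take a mechanism of order $a$. Theorem 4.5, whose proof does not use this section, supplies one for every $a>1$. Put $f_0=f(x_0)$, $\lambda_0=\lambda(x_0)$, and
$$h_*=\Big(\frac{\lambda_0}{nf_0^2}\Big)^{1/(a+1)},\qquad \kappa=\frac{kf_0h_*^a}{\lambda_0}.$$
For the maximizer with this tilt, set
$$V_k^n(y)=\frac{\lambda_0\,\tilde v(x_0+h_*y)}{f_0h_*^a},\qquad M_k^n(dy)=\frac{\hat\mu(x_0+h_*\,dy)}{f_0h_*},\qquad \mathbb G_n(\varphi)=\frac{\langle\psi_{\varphi,x_0,h_*},\xi\rangle}{f_0h_*}.$$
For $\varphi_1,\varphi_2\in C_c^\infty$, integrate the identity (1) for $\varphi_2$ against $\psi_1$. With (C3), this gives
$$\operatorname{Cov}(w_{\psi_1},w_{\psi_2})=\lambda_0h_*^{1-a}\Big\{\int\varphi_2L\varphi_1+o(1)\Big\}.$$
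Each summand of $\mathbb G_n(\varphi)$ is $O(h)$. By Lindeberg's theorem, $\mathbb G_n\Rightarrow\mathbb G$ in finite-dimensional distributions. For different centers the covariance is $o(h^{1-a})$, so the limiting noises are independent.

Consider the following countable collection of variables:

- $\mathbb G_n(\varphi)$, for $\varphi\in\mathcal T$;
- $H_n/h$ and the indicator of (4), for each rational $k$;
- the maximum of $\rho^{-1}|\langle\psi_{\chi_0,x_0,\rho},\xi\rangle|$ over dyadic $\rho\in[h_*,\rho_0]$;
- the variables in (7) at $(x_0,h_*)$, for integer $K$ and dyadic $\delta$.

It is tight by Lemmas B.3 and C.2. Given any subsequence, pass to a further one. By Skorokhod's theorem, we may realize the samples on one probability space so that these variables converge almost surely. By (7) and Fatou's lemma, the limits in the last group are summable in mean over $\delta$. Thus the hypotheses of Lemma C.1 hold almost surely, with a random $B$.

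By (3), (5), (8) and (9), every limit point of $(V_k^n,M_k^n)$ has properties 1–3. Only the jump of the obstacle needs comment. If $k>0$, the limit has $V_k(0)\ge k$, so eventually $v>0$ on a rescaled interval $(0,\delta)$. Then $M_k^n(0,\delta)=0$, and any limiting mass at 0 comes from points where the obstacle equals $k$. The case $k<0$ is symmetric.

Uniqueness now gives almost sure convergence to $(V_k,M_k)$.

**The value of the CDF.** Put
$$Z_n(k)=\frac{\nu(x_0+\mathbb I_k)}{f_0h_*},\qquad \Theta=(1-\chi)\mathbf 1_{y\le0}.$$
The function $\Theta$ is smooth, and $\mathbf 1_{\mathbb I_k}=\mathbf 1_{\mathbb I_k}\chi(\cdot/K)+\Theta(\cdot/K)$.

The contribution of the first term to $Z_n(k)$ converges to $\int_{\mathbb I_k}\chi(y/K)(dM_k-dy)$. For $k\ne0$, this follows from the empty interval just found. For $k=0$, uniqueness and the stationarity of $\mathbb G$ make $M_0$ stationary, so it almost surely has no atom at 0.

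For the second term, use (5) with $\rho=Kh_*$ and $|\psi(x)|\le C(\rho+|x-x_0|)^{-a}$.

- On $J_1$ we have $|\tilde v|\le2H_n^{a-\theta}(H_n+|x-x_0|)^\theta$. This region contributes $O_p(hK^{1-a+\theta})$.
- Off $J_1$ the function $\psi$ is bounded. By (4), this region contributes $O_p(h^a\log n)=o_p(h)$.
- By (6), the noise contributes $O_p(hK^{-(a-1)/2})$.

The second term is therefore negligible as $n\to\infty$ and then $K\to\infty$. It follows that $\mathcal Z_a(k)$ exists, that it does not depend on $\chi$, and that $Z_n(k)\to\mathcal Z_a(k)$ in probability. The limit law does not depend on the subsequence. Taking $k=0$ proves Theorem 4.3, including the joint statement. Monotonicity is inherited from $Z_n$, which the next proof identifies as a subgradient of a convex function.

It remains to show nondegeneracy. Recenter the definition of $\mathcal Z_a(0)$ at $y>0$. By (2), shifting the smooth part of the cutoff has a vanishing effect, so the variable changes by $M_0(0,y]-y$. If its law were degenerate, stationarity would give $M_0=dy$. Then $V_0=0$, and (2) would force $\mathbb G=0$, which is false. ∎

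### Proof of Theorem 4.4

The function $E(\kappa)=\sup_{\mu'}\{\mathcal L_n(\mu')+\kappa\mu'[0,x_0]\}$ is convex. By (C1), the observed likelihoods are almost surely continuous at $x_0$. An atom at $x_0$ can thus be moved slightly to the right at arbitrarily small cost.

It follows that the tilted maximizer supplies a subgradient of $E$. This is $\hat\mu[0,x_0]$ for $\kappa\ge0$ and $\hat\mu[0,x_0)$ for $\kappa<0$. In particular, $Z_n$ is nondecreasing.

For $u\in(0,1)$, concave duality shows that the constrained supremum equals $\inf_\kappa\{E(\kappa)-\kappa u\}$. Since $nf_0^2h_*^{a+1}=\lambda_0$,
$$\Lambda_n\big(F(x_0)+f_0h_*z\big)=2\sup_k\int_0^k\{z-Z_n(k')\}\,dk'.\tag{10}$$
By monotonicity and convergence at rational points, the integrals converge locally uniformly in $k$. Their suprema then converge to a finite limit, provided that $\mathcal Z_a(k)\to\pm\infty$ as $k\to\pm\infty$.

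To prove this, take a rational $k>0$. Put $D_k=V_k-V_0$, $U_k=V_k-O_k\ge0$ and $\sigma=M_k-M_0$. Property 1 gives
$$D_k\sigma=k\mathbf 1_{y\le0}\,\sigma-U_kM_0-V_0M_k .$$
Apply Lemma A.1, noting that $\chi^2$ is also a cutoff. We obtain
$$k\{\mathcal Z_a(k)-\mathcal Z_a(0)\}\ge\tfrac12\mathcal E(D_k)+\int U_k\,dM_0 .$$

Suppose that $\mathcal Z_a(k)$ stays bounded as $k\to\infty$. Then $\mathcal E(D_k/k)\to0$, and $\int(U_k/k)\,dM_0$ stays bounded. Since $a/2>1/2$, Sobolev embedding gives polynomials $\pi_k$ of bounded degree with $D_k/k-\pi_k\to0$ locally uniformly. Hence $U_k/k=\pi_k-\mathbf 1_{y\le0}+o(1)$ locally uniformly.

The support of $M_0$ is infinite, so the coefficients of $\pi_k$ stay bounded. Any limit $\pi$ satisfies $\int|\pi-\mathbf 1_{y\le0}|\,dM_0<\infty$. But $M_0$ has infinite mass on both half-lines, which forces both $\pi\equiv0$ and $\pi\equiv1$. This contradiction proves the claim, and the case $k\to-\infty$ is symmetric.

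Taking $z=0$ in (10) gives the limit law and the coverage. Taking $k=\pm1$ shows that (10) is at least $2|z|-O_p(1)$, which gives the length. ∎

### Proof of Theorem 4.5

We use the standard calculus for the symbol classes $S^b$, defined by $|\partial_x^i\partial_\omega^j\varsigma|\le C_{ij}(1+|\omega|)^{b-j}$ (Stein, 1993, Chapter VI). Two consequences are needed.

**Fact 1.** *If $1<b\le a$, the kernel $\mathcal K$ of an operator with symbol in $S^{-b}$ is uniformly Hölder and satisfies*
$$|\mathcal K(x,y)-I_t\mathcal K(\cdot,y)(x)|\le Ct^{b-1}(1+|x-y|/t)^{-2}.$$

Indeed, its dyadic pieces obey $|\partial_x^i\mathcal K_j|\le C2^{j(1+i-b)}(1+2^j|x-y|)^{-2}$. Use $i=0$ when $2^jt\ge1$ and $i=N>b+1$ otherwise, and sum.

**Fact 2.** *Let $\mathcal P$ have symbol $\varsigma\in S^a$, with $\varsigma(x,\omega)/|\omega|^a\to\lambda(x)$ uniformly near $\bar J$. Then $\psi=\mathcal P\varphi_\rho$, where $\varphi_\rho=\varphi((\cdot-x)/\rho)$, has the size and convergence properties in (C3).*

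For compactly supported $\varphi$,
$$\rho^a\psi(x+\rho y)=\frac1{2\pi}\int e^{iy\omega}\rho^a\varsigma(x+\rho y,\omega/\rho)\hat\varphi(\omega)\,d\omega .$$
This gives boundedness and convergence. The kernel bound $C|x-x'|^{-1-a}$ gives the decay. For general $\varphi$, apply the same bounds to $\varphi'$ with the symbol $\{\varsigma(x,\omega)-\varsigma(x,0)\}/(i\omega)\in S^{a-1}$.

These properties are unchanged if we add to $\psi$ a function bounded by $C\int_0^1|\varphi_\rho|$. We call such a term *harmless*.

**Threshold questions.** Here
$$g(x)=1+\frac{r\{\Delta-F^\star(T)\}\{\mathbf 1_{x\le T}-F(T)\}}{F^\star(T)\{1-F^\star(T)\}},\qquad A(x,y)=1+\int_0^1\frac{\{\mathbf 1_{x\le t}-F(t)\}\{\mathbf 1_{y\le t}-F(t)\}}{\lambda(t)}\,dt .$$
The function $g$ is constant on every cell that misses $T$, which gives (C1). The derivative $\partial_xA$ is Lipschitz apart from a bounded jump at $y$, which gives (C2). Integration by parts verifies (C3) with $\psi=-(\lambda\varphi_\rho')'+f\int\varphi_\rho\,d\mu$ and $e=0$.

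For (C4), let $d$ be the uniform distance between the CDFs of $\mu'$ and $\mu$. Monotonicity and the boundedness of $f$ give $\|w\|^2\ge cd^3$. So $\|w\|_\infty\le Cs^{2/3}$, while $\|b\|\le Cs^{1/2}$. We may take $\alpha=1/6$.

**Additive noise.** Here $g(x)=p(Z-x)/m(Z)$. For $|Z|>2$, every derivative of $g$ is uniformly bounded. For $|Z|\le2$, Fact 1 applies with $b=\beta$. Hence $g$ is uniformly Hölder and $\|g(x)-I_tg(x)\|^2\le Ct^{2\beta-1}$. This gives (C1) and (C4), without using smoothness of $f$.

Now let $f$, and hence $m$, be smooth near $x_0$. Choose smooth functions $\chi_1,\chi_2$ supported in that neighborhood, inside $(0,1)$, with $\chi_1=1$ near $\bar J$ and $\chi_2=1$ near the support of $\chi_1$. Let $\mathcal C$ be convolution with $p$.

The kernel $A$ is that of $\mathcal C^*(\chi_1/m)\mathcal C$, plus a remainder whose $x$-derivatives are bounded near $\bar J$. Fact 1 with $b=2\beta$ gives (C2).

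For (C3), put
$$u=(\mathcal C^*)^{-1}\varphi_\rho,\qquad \psi=\chi_2\,\mathcal C^{-1}(\chi_1mu)=:\mathcal P\varphi_\rho,\qquad e=u-\mathcal C\psi/m .$$
Then (1) holds, and Fact 2 applies with $\lambda=m/c_p^2$. It remains to bound
$$e=(1-\chi_1)u+m^{-1}\mathcal C(1-\chi_2)\mathcal C^{-1}(\chi_1mu).$$
The first term is uniformly bounded, because $\varphi_\rho$ is bounded and is constant on a fixed neighborhood of each point where $\chi_1\ne1$. The operator $(1-\chi_2)\mathcal C^{-1}\chi_1$ is smoothing, so the second term is uniformly bounded on $[-2,2]$. Outside $[-2,2]$, $\mathcal C\psi/m=\langle\varphi_\rho,\mathcal P^*g\rangle$ is bounded, because the derivatives of $g$ are. Thus $\|e\|\le C_\varphi$, which suffices since $2\beta>2$.

**Laplace noise.** We check (C2) and (C3) for continuous $f$. Here $\mathcal C^{-1}=1-\epsilon^{-2}\partial^2$, and $m''=\epsilon^2(m-f)$ is bounded.

The identity $(1-\epsilon^{-2}\partial_x^2)A(x,y)=p(x-y)/m(x)$ shows that $\partial_x^4A$ is a bounded function plus a bounded point mass at $y$. This gives (C2).

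Take $\psi=\mathcal C^{-1}(m\,\mathcal C^{-1}\varphi_\rho)$. Away from the support of $\varphi_\rho'$ it equals $\varphi_\rho f$, so it is supported in $[0,1]$. Then (1) holds with $e=0$, and expanding the derivatives gives (C3) with $\lambda=m/\epsilon^4$.

**Cosine questions.** The function $g$ is uniformly Hölder of exponent $(a-1)/4$. This gives (C4) and the second part of (C1). Put $f_j=\int\cos(\pi jx)\,\mu(dx)$. Direct calculation gives
$$A(x,y)=1+\sum_{j\ge1}\iota_j(\cos\pi jx-f_j)(\cos\pi jy-f_j),\qquad \iota_j^{-1}=\zeta_a\big(j^a/r^2-j^{(a+1)/2}f_j^2\big).$$
Because $f$ is Lipschitz, $\sum j^2f_j^2<\infty$, and so $\sum|f_j|<\infty$. The first part of (C1) follows from $\sum j^{-a}\min(1,jt)^2\le Ct^{a-1}$.

The leading part of $A$ is $(r^2/\zeta_a)\sum j^{-a}\cos\pi jx\cos\pi jy$. By Poisson summation, it is a sum of translates and reflections of a kernel of order $-a$, so Fact 1 applies. The other terms that depend on $x$ have cosine coefficients $O(j^{-a}|f_j|)$. Their interpolation error is at most $C\sum j^{-a}|f_j|(jt)^a\le Ct^a$. This gives (C2).

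Finally, write $\varphi_\rho=\phi_0+\sum_{j\ge1}\phi_j\cos\pi jx$ on $[0,1]$, and set
$$\psi=f\int\varphi_\rho\,d\mu+2\sum_{j\ge1}\iota_j^{-1}\phi_j\cos\pi jx .$$
Then $A\psi=\varphi_\rho$, which is (1) with $e=0$. The first term and the terms containing $f_j^2$ are harmless.

What remains is $\lambda L$ applied to the even 2-periodic extension of $\varphi_\rho$. On periodic functions we may cut off the symbol of $L$ near zero, which puts it in $S^a$. The extension agrees with $\varphi_\rho$ on a fixed neighborhood of $[0,1]$, so replacing it by $\varphi_\rho$ changes $\psi$ by a harmless term. Fact 2 gives (C3). ∎

### Proof of Proposition 4.6

Choose $\varphi\in C_c^\infty$ with $\int_{-\infty}^0L\varphi\ne0$, and let $\psi=\psi_{\varphi,x_0,h}$. For small $\delta'>0$,
$$f_n=f+\delta'h^a\Big(\psi-f\int\psi\Big)$$
is a density within $\delta$ of $f$. By (C3), its CDF at $x_0$ differs from $F(x_0)$ by
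$$\delta'h\Big\{\lambda(x_0)\int_{-\infty}^0L\varphi+o(1)\Big\}.$$
The $\chi^2$ divergence between the laws of one report is at most $\delta'^2h^{2a}\|w_\psi\|^2\le C\delta'^2/n$. For small $\delta'$, the laws of the two samples are therefore within $1/2$ in total variation. Le Cam's two-point bound completes the proof. ∎
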